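# Minimum Concave Cost Flow over a Grid of Fixed Height with Sources in One Echelon: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** He, Ahmed and Nemhauser proved that the uncapacitated minimum concave cost flow problem over a directed grid with a fixed number of echelons is polynomially solvable in two cases: sources in one echelon with sinks in two, and a single source with arbitrary sinks. Ahmed, He, Li and Nemhauser extended this to sources in one echelon with arbitrary sinks. We give a short, self-contained proof of the extended theorem. In an extreme flow, each cumulative shipment is tied to the boundary by a chain of tight difference constraints. One local exchange shows that the chain can be chosen to cross each echelon at most twice, so only polynomially many values occur. The proof also lowers the running-time bounds of both papers for these cases and recovers the inflow formula of the first.

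**Keywords** Concave cost flow · Grid network · Multi-echelon lot sizing · Cumulative flow

## 1 Introduction

This paper concerns CFG, the problem of routing flow at minimum concave cost through a directed grid. The network $G=(V,A)$ has a node $v_{l,t}$ for each *echelon* $l\in\{0,\dots,L\}$ and each *period* $t\in\{1,\dots,T\}$, where $L\ge 1$. Its arcs are the *forward* arcs $(v_{l,t},v_{l,t+1})$ and the *downward* arcs $(v_{l,t},v_{l+1,t})$, and they have no capacities. Node $v_{l,t}$ has a real supply $b_{l,t}$. It is a *source* if $b_{l,t}>0$ and a *sink* if $b_{l,t}<0$. Each arc $a$ has a concave cost $c_a:[0,\infty)\to\mathbb R$, given by a value oracle. The problem is

$$
\begin{aligned}
\min\quad&\sum_{a\in A}c_a(x_a)\\
\text{s.t.}\quad&\sum_{a\in\delta^+(v_{l,t})}x_a-\sum_{a\in\delta^-(v_{l,t})}x_a=b_{l,t}\quad\text{for all }v_{l,t}\in V,\qquad x\ge0,
\end{aligned}\tag{1}
$$

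where $\delta^+$ and $\delta^-$ denote the leaving and entering arcs. Running times count arithmetic operations, comparisons and oracle queries.

He, Ahmed and Nemhauser [5] showed that, for fixed $L$, CFG is polynomially solvable when the sources occupy one echelon and the sinks two, and also when there is a single source. They conjectured that it suffices for the sources to occupy one echelon. Ahmed, He, Li and Nemhauser [1] proved the conjecture, with running time $O(T^{8L^2+4L+1})$ in our notation.

Our contributions are as follows.

1. We give a short proof that, for fixed $L$, CFG with all sources in one echelon and arbitrary sinks can be solved in time $O(T^{4L^2-2L+1})$. This contains both main results of [5] and the extension in [1].
2. Under the same assumptions, the proof gives time $O(T^{2L+1})$ for one echelon of sinks and $O(T^{6L+1})$ for two. It also yields the inflow formula of [5, Theorem 1].

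Both earlier proofs show that extreme flows take few values and then apply dynamic programming (DP), and we keep this plan. The difference lies in the first step. In [5], flows are decomposed into paths in a lexicographically extremal way, and the decomposition is analyzed by induction, with separate arguments for different placements of the sinks. In [1], an extreme flow is extended to a specially constructed spanning tree. The supplies on one side of a tree arc are then shown to follow a restricted pattern, with the help of a lemma on crossing paths in plane graphs. Our proof needs no decomposition, spanning tree, crossing lemma or induction. Its core, Proposition 3, is one application of a flow balance equation: a node that is not a source and receives nothing sends nothing.

Several ingredients are borrowed. The closest earlier result is [1, Proposition 4.3], which enumerates the values of extreme flows as patterned sums of supplies. Our Theorem 1 is a dual counterpart of it, and our DP advances period by period as theirs does. Cumulative quantities are classical DP states in lot sizing; see Florian and Klein [3], van Hoesel et al. [6] and, for a recent single-echelon treatment, Mehiri et al. [7]. They are also face potentials of a planar flow, a device used by Hassin [4]. The exchange in Proposition 3 is the diamond argument familiar from rewriting theory (Newman [8]). What we add is the observation that, in cumulative variables, flow balance supplies the diamond.

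Among related results, Zangwill [9] solved multi-echelon lot sizing with demands in the last echelon, and Erickson et al. [2] treated planar networks whose sources and sinks lie on boundedly many faces. Zhang et al. [10] and Zhao and Zhang [11] gave specialized algorithms for lot sizing with intermediate demands. We do not claim to improve the running times of these algorithms.

Section 2 introduces the cumulative variables and the DP. Section 3 proves the main theorem, Section 4 specializes it to the cases of [5], and Section 5 discusses its limits.

## 2 The approach by cumulative flows.

A *flow* is a feasible point of (1), and an *extreme flow* is an extreme point of the feasible set. This set is a polytope because $G$ is acyclic. Every flow is thus a convex combination of extreme flows, so by concavity a feasible instance has an optimal flow that is extreme.

Write $y_{l,t}$ for the flow on the downward arc entering $v_{l,t}$, and $z_{l,t}$ for the flow on the forward arc leaving it. Missing arcs carry zero, that is, $y_{0,t}=y_{L+1,t}=z_{l,0}=z_{l,T}=0$. The balance equations read

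$$
y_{l,t}+z_{l,t-1}+b_{l,t}=y_{l+1,t}+z_{l,t}\qquad(0\le l\le L,\ 1\le t\le T).\tag{2}
$$

For $0\le t\le T$, define the cumulative supplies and the cumulative shipments

$$
B_{l,t}=\sum_{s=1}^t b_{l,s}\quad(0\le l\le L),\qquad h_{l,t}=\sum_{s=1}^t y_{l,s}\quad(0\le l\le L+1).
$$

The definition of $h$ and the sum of (2) over periods $1,\dots,t$ give

$$
y_{l,t}=h_{l,t}-h_{l,t-1},\qquad z_{l,t}=h_{l,t}-h_{l+1,t}+B_{l,t}.\tag{3}
$$

Conversely, for any array $h$, the numbers defined by (3) satisfy (2). Call $h$ *feasible* if it vanishes in rows $0$ and $L+1$ and in column $0$, the numbers in (3) are nonnegative, and $z_{l,T}=0$ for all $l$. Then (3) is an affine bijection between feasible arrays and flows.

Given a finite set $\Gamma\subset\mathbb R$, we build the array one column at a time.

1. *Stages.* These are $t=0,\dots,T$.
2. *States.* The only state at stage $0$ is the zero vector. A state at stage $t\ge1$ is a vector $(h_{1,t},\dots,h_{L,t})\in\Gamma^L$ for which $z_{0,t},\dots,z_{L,t}$ are nonnegative, and are zero if $t=T$. They are computed from (3) with $h_{0,t}=h_{L+1,t}=0$.
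3. *Transitions.* A state at stage $t-1$ leads to a state at stage $t$ if the resulting $y_{1,t},\dots,y_{L,t}$ are nonnegative.
4. *Costs.* A transition into stage $t$ pays for the arcs that leave the nodes of period $t$, at the flow values given by (3).

**Proposition 1** *Suppose that $h_{l,t}\in\Gamma$ for every extreme flow and all $1\le l\le L$, $1\le t\le T$. Then, given $\Gamma$, CFG can be solved in time $O(LT|\Gamma|^{2L})$.*

*Proof* Every path from stage $0$ to stage $T$ gives a feasible array, and hence a flow whose cost is the length of the path. Every extreme flow arises in this way. So a shortest path gives an optimal flow, and if there is no path the instance is infeasible. The state graph is acyclic and has at most $T|\Gamma|^{2L}$ arcs, each evaluated in time $O(L)$. $\square$

To find a small $\Gamma$, call each position $(l,t)$ of the array a *cell*, with $l$ increasing downward and $t$ to the right. Join the cells $(l,t-1)$ and $(l,t)$ by a *link* of value $y_{l,t}$. Join the cells $(l,t)$ and $(l+1,t)$ by a link of value $z_{l,t}$. A link is *tight* if its value is zero. Figure 1 shows the four cells around a node.

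```
                      y(l,t)
       [l, t-1]         |          [l, t]
                        v
    z(l,t-1) ----->  v(l,t)  -----> z(l,t)
                        |
      [l+1, t-1]        v         [l+1, t]
                     y(l+1,t)
```

**Fig. 1** The value of a link is the flow on the arc that separates its two cells.

An *exit* from a cell is a walk along tight links that starts at that cell and ends in row $0$ or row $L+1$.

**Proposition 2** *In an extreme flow, every cell has an exit.*

*Proof* Suppose that some cell has none, and let $K$ be the set of cells reachable from it along tight links. Then $K$ avoids rows $0$ and $L+1$. It also avoids columns $0$ and $T$, since all vertical links there are tight. Adding a constant to $h$ on $K$ changes only the values of links with exactly one end in $K$, and these values are positive. Hence $h+\varepsilon\mathbf 1_K$ and $h-\varepsilon\mathbf 1_K$ are both feasible for small $\varepsilon>0$, and the flow is not extreme. $\square$

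## 3 CFG with sources in one echelon and arbitrary sinks.

Let $\Gamma_0=\{B_{0,t},\,-B_{L,t}: 0\le t\le T\}$, and from now on let

$$
\Gamma=\Big\{\gamma+\sum_{k=1}^{L-1}\big(B_{k,i_k}-B_{k,j_k}\big)\ :\ \gamma\in\Gamma_0,\ \ i_k,j_k\in\{0,\dots,T\}\Big\}.\tag{4}
$$

We first state the structural result and derive the complexity bound from it.

**Theorem 1** *If all sources lie in echelon $0$, then every extreme flow satisfies $h_{l,t}\in\Gamma$ for all $1\le l\le L$ and $0\le t\le T$.*

**Theorem 2** *Fix $L$ and $1\le q\le L$. Suppose that all sources lie in one echelon and that at most $q$ other echelons contain sinks. Then CFG can be solved in time $O(T^{(4q-2)L+1})$. The choice $q=L$ allows arbitrary sinks.*

*Proof* Since $G$ is acyclic, an arc can carry flow only if it lies on a directed path from a source to a sink. If some sink lies above the source echelon, the instance is infeasible. If no sink lies below it, only the forward arcs of that echelon can carry flow, and (2) determines their values.

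Otherwise, delete the echelons above the sources and those below the lowest sink. This changes the objective by a constant and does not increase $L$. We may therefore assume that the sources lie in echelon $0$ and that echelon $L$ contains a sink. At most $q-1$ of the echelons $1,\dots,L-1$ then have a nonzero supply, so (4) lists $\Gamma$ with at most $2(T+1)^{2q-1}$ entries. By Theorem 1, Proposition 1 applies to this set. $\square$

It remains to prove Theorem 1. Call a step of a walk *positive* if it goes down or right, and *negative* if it goes up or left.

**Proposition 3** *Suppose that all sources lie in echelon $0$. In an extreme flow, every cell has a shortest exit in which all positive steps precede all negative steps.*

*Proof* Exits exist by Proposition 2. Among the shortest ones, choose one that maximizes the sum of $l+t$ over its cells $(l,t)$. Suppose that a negative step is followed immediately by a positive step, and write $(l,t-1)$ for the cell between them.

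A shortest exit meets rows $0$ and $L+1$ only in its last cell, so $1\le l\le L$. It also never retraces a step, so the two neighbors of $(l,t-1)$ on the exit are $(l+1,t-1)$ and $(l,t)$. Thus $z_{l,t-1}=y_{l,t}=0$. Since $v_{l,t}$ is not a source, (2) gives

$$
y_{l+1,t}+z_{l,t}=b_{l,t}\le0 ,
$$

and hence $y_{l+1,t}=z_{l,t}=0$. So the cell $(l+1,t)$ is joined by tight links to the same two neighbors (see Figure 1). Replacing $(l,t-1)$ by $(l+1,t)$ gives an exit of the same length with a larger sum, a contradiction. $\square$

*Proof (of Theorem 1)* Take the exit from $(l,t)$ given by Proposition 3. Its last step goes from some $(1,s)$ to $(0,s)$, or from some $(L,s)$ to $(L+1,s)$. By (3), the value $\gamma$ of $h$ just before this step is $B_{0,s}$ or $-B_{L,s}$, respectively. Hence $\gamma\in\Gamma_0$.

All earlier steps stay within rows $1,\dots,L$. By (3), a horizontal step leaves $h$ unchanged, a step from $(k,j)$ down to $(k+1,j)$ adds $B_{k,j}$, and a step from $(k+1,i)$ up to $(k,i)$ subtracts $B_{k,i}$. All down steps precede all up steps. So between rows $k$ and $k+1$ there is at most one down step, say in column $j_k$, and at most one up step, say in column $i_k$. If either step is absent, set its index to $0$ and note that $B_{k,0}=0$. Then

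$$
\gamma=h_{l,t}+\sum_{k=1}^{L-1}\big(B_{k,j_k}-B_{k,i_k}\big),
$$

which shows that $h_{l,t}\in\Gamma$. $\square$

## 4 One echelon of sinks, two echelons of sinks, and one source.

We now read off the results of [5], with $L$ fixed and all sources in one echelon. They are phrased there in terms of the inflow into a node, which by (3) equals

$$
y_{l,t}+z_{l,t-1}=h_{l,t}-h_{l+1,t-1}+B_{l,t-1}.\tag{5}
$$

*One echelon of sinks.* Theorem 2 with $q=1$ gives time $O(T^{2L+1})$, compared with $O(T^{4L+1})$ in [5, Theorem 2]. We also obtain [5, Theorem 1], which generalizes a formula of Zangwill [9].

**Corollary 1** *Suppose that all sources lie in echelon $0$ and all sinks in echelon $L$. Let $P_t$ and $D_t$ be the cumulative supply and demand through period $t$, with $P_0=D_0=0$. In an extreme flow, the inflow into any node is $\gamma_2-\gamma_1$ for some $\gamma_2\ge\gamma_1$ in $\{P_t,D_t:0\le t\le T\}$.*

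*Proof* Here $B_{0,t}=P_t$, $B_{L,t}=-D_t$, and all other $B_{k,t}$ vanish, so the displayed set is $\Gamma$. The right side of (5) is $P_{t-1}-h_{1,t-1}$ for $l=0$, it is $h_{l,t}-h_{l+1,t-1}$ for $0<l<L$, and it is $h_{L,t}-D_{t-1}$ for $l=L$. Theorem 1 and the nonnegativity of inflows finish the proof. $\square$

*Two echelons of sinks.* Theorem 2 with $q\le2$ gives time $O(T^{6L+1})$, wherever the two echelons are. This proves the first main result of [5], stated there as Theorem 3. After the deletion of unused echelons we have $|\Gamma|=O(T^3)$. By (5), the inflow into a given node therefore takes $O(T^6)$ values over all extreme flows, compared with the bound $O(T^{10})$ in [5].

*One source.* A single source lies in one echelon, so Theorem 2 with $q=L$ gives time $O(T^{4L^2-2L+1})$ for arbitrary sinks. This proves the second main result of [5]. The same bound holds for any number of sources in that echelon, which is the case settled in [1].

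## 5 Limits and remaining questions.

The restrictions in Theorem 2 cannot simply be dropped. Ahmed et al. [1] show that CFG is NP-hard when $L$ is part of the input, when sources and sinks may each occupy two or more echelons, and when arc capacities are allowed. The last two changes break the exchange in Proposition 3. A source can send flow without receiving any, and saturated entering arcs need not force the leaving arcs to their bounds.

For arbitrary sinks, our exponent is quadratic in $L$, because the DP stores $L$ numbers, each ranging over $O(T^{2L-1})$ values. We have not tried to optimize it. It is natural to ask whether a DP that uses the exits themselves as states gives an exponent linear in $L$ with an equally short proof.

## References

1. Ahmed, S., He, Q., Li, S., Nemhauser, G.L.: On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. SIAM Journal on Optimization **26**(4), 2059–2079 (2016). Statement numbers refer to arXiv:1602.08515
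2. Erickson, R.E., Monma, C.L., Veinott Jr., A.F.: Send-and-split method for minimum-concave-cost network flows. Mathematics of Operations Research **12**(4), 634–664 (1987)
3. Florian, M., Klein, M.: Deterministic production planning with concave costs and capacity constraints. Management Science **18**(1), 12–20 (1971)
4. Hassin, R.: Maximum flow in $(s,t)$ planar networks. Information Processing Letters **13**(3), 107 (1981)
5. He, Q., Ahmed, S., Nemhauser, G.L.: Minimum concave cost flow over a grid network. Mathematical Programming **150**(1), 79–98 (2015). Statement numbers and bounds refer to the preprint of October 12, 2012
6. van Hoesel, S., Romeijn, H.E., Romero Morales, D., Wagelmans, A.P.M.: Integrated lot sizing in serial supply chains with production capacities. Management Science **51**(11), 1706–1719 (2005)
7. Mehiri, E.-M., Absi, N., Suzanne, E.: Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559 (2026)
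8. Newman, M.H.A.: On theories with a combinatorial definition of "equivalence". Annals of Mathematics **43**(2), 223–243 (1942)
9. Zangwill, W.I.: A backlogging model and a multi-echelon model of a dynamic economic lot size production system—a network approach. Management Science **15**(9), 506–527 (1969)
10. Zhang, M., Küçükyavuz, S., Yaman, H.: A polyhedral study of multiechelon lot sizing with intermediate demands. Operations Research **60**(4), 918–935 (2012)
11. Zhao, M., Zhang, M.: Multiechelon lot sizing: new complexities and inequalities. Operations Research **68**(2), 534–551 (2020)
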